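# Identifiable VAEs with Learned Noise: Where Identifiability Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiable variational autoencoder (iVAE) of Khemakhem et al. (2020) recovers latent sources from noisy nonlinear mixtures, provided that the noise distribution is known. We ask how much of the noise can be learned, for the Gaussian priors and Gaussian noise used in practice. A single noise level can be: if two noise covariances differ by a definite matrix, the models can agree on the data only when both decoders are affine. A diagonal covariance cannot. For any finite number of labels, and arbitrarily close in $C^m$ to any given diffeomorphism, we construct a decoder whose data are reproduced exactly by an inequivalent $C^m$ decoder with the same priors and another diagonal covariance. If decoders need only be injective, every indefinite difference of covariances allows two models with the same data whose sources are related, up to any tolerance, by a prescribed mixing. The examples solve an overdetermined system and are built by convex integration.

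## 1 INTRODUCTION

A variational autoencoder (Kingma and Welling, 2014) explains data as a nonlinear function of latent variables, plus noise. In general the data do not determine these variables (Hyvärinen and Pajunen, 1999). Khemakhem et al. (2020) showed that they do when a factorized prior varies enough with an observed label. One of their advances over earlier nonlinear ICA (Hyvärinen et al., 2019) was to allow observation noise.

Their proof begins by cancelling the characteristic function of the noise, so competing models must share the same noise. Often, however, the noise is learned. It may be a single variance (Dai and Wipf, 2019), or one variance per observed coordinate, as in factor analysis. Since this adds only finitely many parameters, one might expect a few more labels to pay for them.

Later theory does not settle the matter. Extensions of the iVAE theorem usually keep the noise fixed (Kivva et al., 2022; Xi and Bloem-Reddy, 2023). Those that learn it use additional structure, such as a lower-dimensional data manifold (Lachapelle et al., 2022) or dependence between observations (Hälvä et al., 2021).

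In this paper we show that no finite number of labels pays for a diagonal covariance, even if the priors are known and the decoders are differentiable to any prescribed order. We also show that a single noise level needs no extra labels, unless the decoder is affine. What separates the two cases is whether one candidate covariance exceeds the other in every direction.

## 2 THE MODEL WITH LEARNED NOISE

### 2.1 Definition of the model

Let $x\in\mathbb R^d$ and a label $u$ be observed, and let $z\in\mathbb R^n$ be latent, with $n\le d$. A *model* $(f,\pi,\Sigma)$ specifies

$$z\mid u\sim\pi_u=\mathcal N(\mu_u,V_u),\qquad x=f(z)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma).\tag{1}$$

Here $V_u=\operatorname{diag}(v_{u,1},\dots,v_{u,n})$ is positive definite and $\Sigma\succeq0$. The noise is independent of $(z,u)$, and the decoder $f$ is Borel and injective. We write $g=f^{-1}$, and $P_u$ for the law of $f(z)$ given $u$.

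The priors form an exponential family with statistics $T(z)=(z_i,z_i^2)_i$ and parameters $\lambda(u)=(\mu_{u,i}/v_{u,i},\,-1/(2v_{u,i}))_i$. The variability assumption of Khemakhem et al. reads:

**(V)** For some label $u_0$, the vectors $\lambda(u)-\lambda(u_0)$ span $\mathbb R^{2n}$.

A model satisfying (V) meets all hypotheses of their Theorem 1. If $f$ is $C^2$, it also meets those of their Theorem 2.

### 2.2 Identifiability

Two models *generate the same data* if

$$P_u*\mathcal N(0,\Sigma)=\tilde P_u*\mathcal N(0,\tilde\Sigma)\quad\text{for every }u.\tag{2}$$

They are *$\sim_A$-equivalent* if $T(g(x))=A\,T(\tilde g(x))+c$ almost surely, with $A$ invertible. In that case each coordinate of $g\circ\tilde f$, and also its square, is a sum of univariate quadratics. Hence $g\circ\tilde f$ only permutes, rescales and shifts the sources.

Injectivity gives

$$\log\frac{dP_u}{dP_{u_0}}(x)=\langle\lambda(u)-\lambda(u_0),\,T(g(x))\rangle+c_u.\tag{3}$$

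If $\Sigma=\tilde\Sigma$, then (2) implies $P_u=\tilde P_u$, and (3) with (V) implies equivalence. This is the known result.

### 2.3 Why the ordering of the covariances matters

With $M$ labels and $n=d$, condition (2) imposes $M$ functional equations on $2n$ unknown functions. It nevertheless has nontrivial solutions for every $M$. We first explain this informally.

Consider the shear $x_2\mapsto x_2+\gamma(Kx_1)$, with $\gamma$ periodic and $K$ large. After blurring in $x_1$, it looks like noise in $x_2$. So a model with more noise in the first coordinate can imitate noise in the second, while its competitor does the reverse.

Each imitation leaves a small residue, which can be cancelled by modulating a weaker and faster oscillation. Repeating this gives an exact solution. If one model has more noise in every direction, the other has nowhere to hide its oscillations.

## 3 IDENTIFIABILITY THEORY

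We now state the results. Proofs are in Supplementary Material B.

**Notations.** The standard basis is $e_1,e_2,\dots$. Distances between laws are Prokhorov distances. A symmetric matrix is *definite* if it is positive definite or negative definite, and *indefinite* if it has eigenvalues of both signs.

### 3.1 Unidentifiability of smooth models

Our main result is the following.

**Theorem 1.** *Let $n=d\ge2$, and let $M,m\ge1$. Assume the following:*

1. *The priors $\pi_1,\dots,\pi_M$ have pairwise distinct variances $v_{u,1}$, and pairwise distinct variances $v_{u,2}$.*
2. *$t_1>0$ and $\Sigma-t_1e_1e_1^\top\succeq0$.*
3. *$f_0$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$, the set $\mathcal K$ is compact, and $\delta>0$.*

*For every sufficiently small $t_2>0$, put $\tilde\Sigma=\Sigma-t_1e_1e_1^\top+t_2e_2e_2^\top$. Then there are $C^m$ diffeomorphisms $f,\tilde f$ of $\mathbb R^n$ such that:*

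- *(a) $(f,\pi,\Sigma)$ and $(\tilde f,\pi,\tilde\Sigma)$ generate the same data;*
- *(b) $\|f-f_0\|_{C^m(\mathcal K)}<\delta$;*
- *(c) the models are not $\sim_A$-equivalent, and under each $\pi_u$ the law of $\tilde f(z)-f(z)$ is within $\delta$ of $\mathcal N(0,t_1e_1e_1^\top)$.*

For $M\ge2n+1$, almost all priors satisfy both (V) and assumption 1. By (b), no condition on the true decoder that is open for $C^m$ convergence on compact sets can restore identifiability.

The ambiguity does not vanish as $\delta\to0$. With $\Sigma=\sigma^2I$ and $t_1=\sigma^2$, the second model declares the first coordinate noise-free and moves its noise into the decoder.

The theorem cannot extend to arbitrary infinite label sets. If the priors are shared and the range of $\lambda$ has interior, completeness of exponential families turns (2) into $\mathcal N(f(z),\Sigma)=\mathcal N(\tilde f(z),\tilde\Sigma)$ for almost every $z$.

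### 3.2 Size of the indeterminacy

With known noise, injectivity is the only property of the decoder needed in Section 2.2. With learned noise, the sources of injective decoders can be lost entirely.

**Theorem 2.** *Assume the following:*

1. *$\Sigma-\tilde\Sigma$ is indefinite, with positive and negative parts $Q_+,Q_-$. Put $\Sigma^*=\Sigma+Q_-=\tilde\Sigma+Q_+$.*
2. *The priors $\pi_1,\dots,\pi_M$ are distinct and satisfy (V).*
3. *$f_0:\mathbb R^n\to\mathbb R^d$ is Borel, and each $\Phi_u$ is a Borel map sending $\mathcal N(0,I_n)$ to $\pi_u$.*

*Let $\zeta\sim\mathcal N(0,I_n)$, and let $\varepsilon^*\sim\mathcal N(0,\Sigma^*)$ be independent noise. For every $\delta>0$ there are models $(f,\pi,\Sigma)$ and $(\tilde f,\tilde\pi,\tilde\Sigma)$ that satisfy (V) and generate the same data, such that for every $u$:*

- *(a) in the first model, the law of $(z,x)$ is within $\delta$ of that of $(z,\,f_0(z)+\varepsilon^*)$;*
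- *(b) in the second, the law of $(\tilde V_u^{-1/2}(\tilde z-\tilde\mu_u),\,x)$ is within $\delta$ of that of $(\zeta,\,f_0(\Phi_u(\zeta))+\varepsilon^*)$.*

For example, take $\Phi_u(\zeta)=\mu_u+V_u^{1/2}O_u\zeta$ with arbitrary rotations $O_u$. Up to the tolerance $\delta$, the second model then rotates the standardized sources differently for each label. Nonlinear measure-preserving maps are allowed too. These are the indeterminacies that the label was introduced to remove.

### 3.3 The identifiable case

**Theorem 3.** *Suppose two models satisfy (V) and generate the same data. If $\Sigma-\tilde\Sigma$ is definite, then $n=d$ and both decoders are affine almost everywhere.*

Thus, among models satisfying (V) with $\Sigma=\sigma^2I$, a non-affine decoder is $\sim_A$-identifiable together with $\sigma$. This needs only the original $2n+1$ labels. The affine exception is necessary, and a continuum of labels does not remove it.

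**Proposition 1.** *Let $n=d$, let $\sigma>\tilde\sigma\ge0$, and let $O$ be any orthogonal matrix. There are two models with linear decoders, labels $u\in(0,1)$ and covariances $\sigma^2I,\tilde\sigma^2I$ that satisfy (V), generate the same data, and have $f^{-1}\circ\tilde f=O$.*

Together, these results locate the boundary exactly.

**Corollary 1.** *Let $n=d\ge2$, $M\ge2n+1$ and $\Sigma\ne\tilde\Sigma$. There exist two models with these covariances and $M$ labels, satisfying (V), generating the same data and not both affine, if and only if $\Sigma-\tilde\Sigma$ is not definite.*

## 4 CONCLUSION

For Gaussian iVAEs with a non-affine decoder, known noise can be weakened to noise known up to scale. It cannot be weakened to diagonal noise, for any finite number of labels or any finite order of smoothness.

Some questions remain. The decoders of Theorem 1 are dense, but we do not claim that they are generic. Our constructions use infinitely many scales, so they do not cover analytic decoders or networks of fixed size. Theorem 2 is proved only for Borel decoders, and Theorem 3 requires (V) of both models.

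---

# Supplementary Material

## A LEMMAS

Sections A.1–A.3 use the assumptions of Theorem 1.

### A.1 A base model with uniform bounds

**Lemma 1.** *There is a real-analytic Lipschitz diffeomorphism $g_0$ of $\mathbb R^n$, arbitrarily $C^m$-close to $f_0^{-1}$ on any given ball, with $Dg_0(x)\to0$ as $\min_i|x_i|\to\infty$. The densities $p_u=\pi_u(g_0)|\det Dg_0|$ satisfy:*

- *(P1) Every derivative of $\log p_u$ of positive order is bounded.*
- *(P2) There are $r\ge1$ and $c>0$ such that, for $i=1,2$ and all $x$, the $M\times r$ matrix $B_{uk}=\partial_i^{k-1}p_u/p_u$ satisfies $BB^\top\succeq cI$.*

*Proof.* Let $\kappa$ apply $y\mapsto y(1+y^2)^{-1/4}$ to each coordinate. If $f_0$ reverses orientation, negate one coordinate of $\kappa$.

An orientation-preserving smooth embedding of a closed $n$-ball in $\mathbb R^n$ extends to a compactly supported diffeomorphism (Palais, 1960). Apply this to $\kappa^{-1}\circ f_0^{-1}$. We obtain a diffeomorphism $\kappa+\psi$ that equals $f_0^{-1}$ on the ball, with $\psi$ compactly supported.

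Put $g_0=\kappa+\psi*\mathcal N(0,\eta I)$. This map is analytic, and each derivative of $g_0-\kappa-\psi$ is $o(1)e^{-|x|}$ as $\eta\to0$. The inverse Jacobian of $\kappa+\psi$ grows at most polynomially. So for small $\eta$, the map $g_0$ is a proper local diffeomorphism, hence a diffeomorphism.

Let $p_u^\kappa$ be the product densities obtained from $\kappa$. Direct differentiation gives (P1) for them. The difference $\log p_u-\log p_u^\kappa$ and all its derivatives vanish at infinity, which gives (P1) for $p_u$.

On any line parallel to $e_i$, the functions $p_u$ are analytic and have the distinct exponential decay rates $1/(2v_{u,i})$. They are therefore linearly independent, so at each point $B$ has rank $M$ for some $r$. The same holds for $p_u^\kappa$.

The matrix for $p_u^\kappa$ depends only on $x_i$. As $x_i\to\pm\infty$, it tends to a Vandermonde matrix with the distinct nodes $\mp1/(2v_{u,i})$. Compactness of $[-\infty,\infty]$ gives (P2) for $p_u^\kappa$, and hence for $p_u$ outside a ball. Increasing $r$ covers that ball by compactness. ∎

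Fix $g_0$. By (P1), $|\partial^\alpha p_u|\le C_\alpha p_u$, and $p_u(x+y)\le e^{b|y|}p_u(x)$ for some $b$. The next two lemmas also hold with coordinates 1 and 2 exchanged.

### A.2 Imitating Gaussian noise by a bounded loop

Let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$, and let $Z\sim\mathcal N(0,1)$. Let $\gamma_*(\theta)$ be the standard normal quantile of $\theta/2\pi$. For $\tau\ge0$, put

$$q_u^\tau(x)=\mathbb E\,p_u(x+\sqrt\tau Ze_2),\qquad I_u^\tau(x,y)=\int_0^yq_u^\tau(x+y'e_2)\,dy'.$$

**Lemma 2.** *For each $\delta'>0$ there is $c_*>0$ with the following property. For $0\le\tau\le c_*$ and $0<a\le\sqrt{t_1}$, there is a smooth function $\Gamma(x,\rho,\theta)$, defined for $\rho\in\mathbb R^M$ with $|\rho|\le c_*$ and $2\pi$-periodic in $\theta$, such that*

$$\langle I_u^\tau(x,a\Gamma)\rangle=\mathbb E\,I_u^\tau(x,aZ)+a^r\rho_u\,q_u^\tau(x)\quad\text{for all }u.\tag{4}$$

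*The function $\Gamma$ and each of its derivatives are bounded independently of $a$ and $\tau$. At $\rho=0$ we have $|\nabla_x\Gamma|\le\delta'$ for all $\theta$, and $|\Gamma-\gamma_*|\le\delta'$ for $\theta\in[\delta',2\pi-\delta']$.*

*Proof.* We have $\partial^\alpha q^\tau_u=\partial^\alpha p_u+O(\tau)p_u$. So for small $\tau$, the densities $q=q^\tau$ satisfy (P1) and (P2) uniformly. Let $B$ be their matrix for $i=2$. Its right inverse $B^+=B^\top(BB^\top)^{-1}$ has bounded derivatives. Define

$$\Xi_u(x,y)=\int_0^y\frac{(y-y')^r}{r!}\,\frac{\partial_2^rq_u(x+ay'e_2)}{q_u(x)}\,dy',\qquad \phi_k(x,y)=\frac{y^k}{k!}+a^{r+1-k}(B^+\Xi)_k$$

for $1\le k\le r$. Taylor's formula gives

$$I_u^\tau(x,ay)=q_u(x)\sum_{k=1}^rB_{uk}(x)\,a^k\phi_k(x,y).$$

Hence (4) follows if

$$\langle\phi_k(x,\Gamma)\rangle-\mathbb E\,\phi_k(x,Z)=a^{r-k}(B^+\rho)_k,\qquad 1\le k\le r.\tag{5}$$

Uniformly in $x,a,\tau$, each derivative of $\phi_k$ is at most $Ce^{C|y|}$ in absolute value. Also, $(\partial_y^l\phi_k(x,0))_{1\le k,l\le r}$ is the identity matrix.

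Take a narrow smooth bump $\beta\ge0$ at $0$, with integral one. Define smooth functions $\psi_l(\theta)$, supported near $\theta=\pi$, by requiring that the substitution $y=\gamma_*(\theta)$ turn $\psi_l\,d\theta/2\pi$ into $(-1)^{l-1}\beta^{(l-1)}(y)\,dy$. Then

$$\langle\partial_y\phi_k(x,\gamma_*)\,\psi_l\rangle=\int\partial_y^l\phi_k(x,y)\,\beta(y)\,dy.$$

Fix $\beta$ so that this matrix is within $1/4$ of the identity for all $x,a,\tau$.

Next multiply $\gamma_*$ by a smooth cutoff with values in $[0,1]$, which vanishes near $0$ and $2\pi$ and equals one outside small neighborhoods of them. The result $\gamma$ is smooth and periodic. For $\eta\in\mathbb R^r$, put

$$\Psi(x,\eta)=\Big\langle\phi\Big(x,\gamma+\sum_l\eta_l\psi_l\Big)\Big\rangle-\mathbb E\,\phi(x,Z).$$

The difference $\Psi(x,\eta)-\Psi(x,0)$ does not depend on the cutoff. In particular, $\partial_\eta\Psi$ is within $1/2$ of the identity on a fixed ball around $\eta=0$. Since $e^{C|\gamma_*|}$ is integrable, we can fix the cutoff so that $\Psi(x,0)$ and $\nabla_x\Psi(x,0)$ are uniformly as small as we wish.

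For small $\rho$, the contraction principle now gives $\eta(x,\rho)$ such that $\Gamma=\gamma+\sum_l\eta_l\psi_l$ solves (5). Implicit differentiation bounds all its derivatives. At $\rho=0$, both $\eta$ and $\nabla_x\eta$ are as small as we wish. ∎

### A.3 Hiding an oscillation

Fix an even integer $s\ge12$. For $K\ge1$, a scalar function $h$ and an $M$-tuple of functions $F$, define

$$|h|_K=\max_{|\alpha|\le s}K^{-|\alpha|}\sup|\partial^\alpha h|,\qquad \|F\|_K=\max_u|F_u/p_u|_K.$$

These norms do not increase with $K$. We use the following facts, whose constants do not depend on $K$.

- Products satisfy $|hh'|_K\le C|h|_K|h'|_K$.
- If $\Psi$ and its derivatives are bounded and $|h|_K\le C_0$, then $|\Psi(x,h(x))|_K\le C$.
- By (P1), $\|F\|_K$ is comparable to $\max_{u,\alpha}K^{-|\alpha|}\sup|\partial^\alpha F_u|/p_u$. So convolution with a kernel $k$ has norm at most $C\int|k(y)|e^{b|y|}dy$.

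Let $H_i$ denote convolution with $\mathcal N(0,t_ie_ie_i^\top)$.

**Lemma 3.** *Let $t_1,t_2$ be bounded above by a constant, let $K$ be large, and suppose $t_1\ge1/K$. Let $W(x,\theta)$ be an $M$-tuple, periodic in $\theta$, with $\langle W\rangle=0$ and $\|\partial_\theta^kW(\cdot,\theta)\|_{K^{1/4}}\le1$ for $k\le s+2$. Then there are $Y,\tilde Y$ with*

$$\partial_2H_1Y=\partial_1H_2\tilde Y,\qquad \|W(x,Kx_1)-Y\|_K+\|\tilde Y\|_K\le CK^{-s/12}.\tag{6}$$

*Proof.* Write $W=\sum_{l\ne0}W_l(x)e^{il\theta}$, so that $\|W_l\|_{K^{1/4}}\le|l|^{-s-2}$. Put $L=K^{1/3}$, and define Fourier multipliers in the first two coordinates:

$$\chi_l(\omega)=\Big(1-\Big(\frac{\omega_1}{lK}\Big)^s\Big)e^{-(\omega_1/L)^s-(\omega_2/L)^s},$$

$$\tilde\chi_l(\omega)=\frac{\omega_2}{\omega_1+lK}\,e^{\,t_2\omega_2^2/2-t_1(\omega_1+lK)^2/2}\,\chi_l(\omega).$$

Both are entire, because $\chi_l$ vanishes at $\omega_1=-lK$. Set

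$$Y=\sum_le^{ilKx_1}\chi_l(D)W_l,\qquad \tilde Y=\sum_le^{ilKx_1}\tilde\chi_l(D)W_l.$$

These functions are real, and the identity in (6) holds term by term.

*Estimate for $Y$.* The kernel of $\chi_l(D)$ is $L^2\varphi_l(Lx)$, where $\varphi_l$ has integral one and vanishing moments of orders $1,\dots,s-1$. Shifting the Fourier contour gives $|\varphi_l(x)|\le Ce^{-(b+1)|x|}$, uniformly in $l$ and $K$. By Taylor's formula, for $|\alpha|\le s$,

$$|\partial^\alpha(1-\chi_l(D))W_{l,u}|\le CL^{|\alpha|-s}K^{s/4}|l|^{-s-2}p_u.$$

Thus $\|(1-\chi_l(D))W_l\|_K\le CK^{-s/12}|l|^{-s-2}$. Since $|e^{ilKx_1}|_K\le|l|^s$, we can sum over $l$.

*Estimate for $\tilde Y$.* Let $|\operatorname{Im}\omega|\le b+1$ and $y=\operatorname{Re}\omega$. Then

$$|\tilde\chi_l(\omega)|\le C(1+|y|)^s\exp\Big[\tfrac{t_2}2y_2^2-\tfrac{t_1}2(y_1+lK)^2-\tfrac12(y_1/L)^s-\tfrac12(y_2/L)^s\Big].$$

Because $s\ge12$,

$$\tfrac{t_2}2y_2^2-\tfrac14(y_2/L)^s\le CL^{2s/(s-2)}\le CK^{4/5}.$$

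Moreover,

$$\tfrac{t_1}2(y_1+lK)^2+\tfrac14(y_1/L)^s\ge K/8.$$

The first term gives this bound when $|y_1|\le K/2$, and the second gives it otherwise. The remaining factors integrate over $y$ to at most $CL^{s+2}$.

By a contour shift, the kernel of $\tilde\chi_l(D)$ is therefore bounded by $Ce^{-K/10}e^{-(b+1)|x|}$. Summing over $l$ gives $\|\tilde Y\|_K\le Ce^{-K/10}$. ∎

### A.4 Entire likelihood ratios

**Lemma 4.** *Let $G_u$ be entire functions of one variable, of order at most two and positive on $\mathbb R$. Suppose that (V) holds and that $g:\mathbb R\to\mathbb R^n$ satisfies*

$$\log(G_u/G_{u_0})=\langle\lambda(u)-\lambda(u_0),T(g)\rangle+c_u\quad\text{on }\mathbb R.$$

*Then $g$ is affine.*

*Proof.* By (V), $g_i$ and $g_i^2$ are, up to constants, finite linear combinations of the $\log G_u$. So $A=g_i'$ and $B=(g_i^2)'$ extend to meromorphic functions on $\mathbb C$ with only simple poles.

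Either $g_i$ is constant, or $g_i=B/(2A)$ extends meromorphically. A pole of $g_i$ would give its derivative $A$ a pole of order at least two. Hence every $g_i$ is entire.

Each $G_u/G_{u_0}$ is now the exponential of an entire function, so the $G_u$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $\log(G_u/G_{u_0})$ is a polynomial of degree at most two. By (V), so are $g_i$ and $g_i^2$. Thus $g_i$ is affine. ∎

## B PROOFS

### B.1 Proof of Theorem 1

#### B.1.1 Main steps of the proof

We perturb the base model along $e_2$ for the first decoder, and along $e_1$ for the second. Step I allows the displacements to be random, which gives an immediate solution. Step II replaces most of the randomness on one side by an oscillation, and absorbs the error left by earlier replacements. Step III alternates between the two sides. Step IV passes to the limit.

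#### B.1.2 Proof

**Step I.** We look for $g=g_0\circ S$ and $\tilde g=g_0\circ\tilde S$, where

$$S(x)=x+h(x)e_2,\qquad \tilde S(x)=x+\tilde h(x)e_1.$$

These are $C^m$ diffeomorphisms if $h,\tilde h$ are bounded and $C^m$, with $|\partial_2h|,|\partial_1\tilde h|\le1/2$. Define

$$J_u^\tau(x,y)=\mathbb E\int_0^{y+\sqrt\tau Z}p_u(x+y'e_2)\,dy',$$

and define $\tilde J^\tau_u$ in the same way with $e_1$ in place of $e_2$. The density of $P_u$ is

$$p_u(Sx)(1+\partial_2h)=p_u+\partial_2\big[J_u^0(x,h(x))\big].$$

Since $\Sigma-t_1e_1e_1^\top=\tilde\Sigma-t_2e_2e_2^\top$, claim (a) follows if $F=J^0(x,h)$ and $\tilde F=\tilde J^0(x,\tilde h)$ solve

$$H_1(p_u+\partial_2F_u)=H_2(p_u+\partial_1\tilde F_u)\quad\text{for all }u.\tag{7}$$

Call $(h,\tau,R;\,\tilde h,\tilde\tau,\tilde R)$ a *state* if (7) holds for

$$F=J^\tau(x,h)+R,\qquad \tilde F=\tilde J^{\tilde\tau}(x,\tilde h)+\tilde R.$$

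We start from $(0,t_2,0;\,0,t_1,0)$. This is a state, since both sides of (7) equal $H_1H_2p_u$. Our goal is to drive $\tau,\tilde\tau,R,\tilde R$ to zero.

**Step II.** We describe a *move* on the first side. Choose $0<\tau'\le c_*$ with $a^2=\tau-\tau'\in(0,t_1]$, and a large frequency $K\ge1/t_1$. Suppose that

$$|h|_{K^{1/4}}\le C_0,\qquad \|R\|_{K^{1/4}}\le c_1a^r.\tag{8}$$

Put $\rho_u(x)=a^{-r}R_u(x)/q_u^{\tau'}(Sx)$. If $c_1$ is small in terms of $C_0$, then $|\rho(x)|\le c_*$ and $|\rho_u|_{K^{1/4}}\le1$. Take $\Gamma$ from Lemma 2, with parameters $\tau'$ and $a$, and define

$$G(x,\theta)=J^{\tau'}\big(x,\;h(x)+a\Gamma(Sx,\rho(x),\theta)\big).$$

We have the two identities

$$J^{\tau'}(x,h+y)=J^{\tau'}(x,h)+I^{\tau'}(Sx,y),\qquad J^\tau(x,h)=\mathbb E\,J^{\tau'}(x,h+aZ).$$

With them, (4) gives exactly

$$\langle G\rangle=J^\tau(x,h)+R=F.$$

By (8) and the composition rule, $W=G-\langle G\rangle$ satisfies the hypotheses of Lemma 3 up to a constant factor. Let $Y,\tilde Y$ be the resulting pair. Then $(F+Y,\tilde F+\tilde Y)$ also solves (7). So we obtain a new state with variance $\tau'$ and

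$$h'=h+a\Gamma(Sx,\rho(x),Kx_1),\qquad R'=Y-W(x,Kx_1),\qquad \tilde R'=\tilde R+\tilde Y.$$

It satisfies

$$|h'-h|_K\le Ca,\qquad \|R'\|_K+\|\tilde R'-\tilde R\|_K\le CK^{-s/12}.\tag{9}$$

A move on the second side is the mirror image, and requires $K\ge1/t_2$. For $t_2\le t_1$, none of the constants depends on $t_2$, $K$, $a$ or $\tau'$.

**Step III.** Put $\nu=2m+2$ and $s=12r\nu^3$. Define

$$K_0=t_2^{-1/\nu},\qquad K_{j+1}=K_j^\nu,\qquad \tau_1=t_1,\qquad \tau_j=1/K_{j+1}\quad(j\ne1).$$

In particular, $\tau_0=t_2=1/K_1$. Move $j$ acts on the first side if $j$ is even, and on the second if $j$ is odd. It uses frequency $K_j$ and lowers the variance on that side from $\tau_j$ to $\tau_{j+2}$.

For small $t_2$, the conditions on the frequencies and on $\tau'$ hold. The amplitudes satisfy

$$a_j\ge(2K_{j+1})^{-1/2}\quad\text{for all }j,\qquad a_j\le K_j^{-m-1}\quad\text{for }j\ne1.$$

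We verify (8) by induction, noting that $K_{j-1}\le K_j^{1/4}$.

Moves 0 and 1 start from zero displacement, so their increments are bounded by a fixed constant. Let $C_0$ be that constant plus one. By (9), the later increments sum to at most $C\sum_{j\ge2}a_j<1$. This gives the first condition in (8).

The error on the active side is zero before move 0. Before move 1 it is $O(K_0^{-s/12})$, while $a_1\to\sqrt{t_1}$ as $t_2\to0$. Before move $j\ge2$, it comes only from moves $j-2$ and $j-1$. Its norm is then at most

$$CK_{j-2}^{-s/12}=CK_{j+1}^{-r}\le c_1a_j^r.$$

So all moves can be performed once $t_2$ is small enough.

**Step IV.** For $j\ne1$, the increment in move $j$ has $C^m$ norm at most $Ca_jK_j^m\le C/K_j$. The displacements therefore converge in $C^m$. As $t_2\to0$, their limits satisfy

$$h=o(1),\qquad \tilde h=a_1\Gamma(x,\rho(x),K_1x_2)+o(1)\qquad\text{in }C^m(\mathbb R^n),\tag{10}$$

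where $\Gamma$ and $\rho$ belong to move 1. By (9) for move 0, $|\rho|+|\nabla\rho|\le CK_0^{1-s/12}=o(1)$.

The phase in (10) does not involve $x_1$, so Lemma 2 gives $|\partial_1\tilde h|\le\sqrt{t_1}\,\delta'+o(1)$. Choosing $\delta'$ small at the outset makes $S$ and $\tilde S$ diffeomorphisms.

Along the iteration, $F_u/p_u$ converges uniformly to $J_u^0(x,h)/p_u$, and likewise on the second side. So (7) passes to the limit in distributions. This proves (a). Claim (b) follows from Lemma 1 and (10).

For (c), put $y=g_0^{-1}(z)$. Then $f(z)=y+o(1)$, and $\tilde f(z)=y-\tilde h(\tilde S^{-1}y)e_1$. The map $\tilde S$ preserves the second coordinate, so the phase in (10) is $\theta=K_1y_2$ modulo $2\pi$. It becomes uniform as $t_2\to0$, because $y_2$ has a density. By Lemma 2, outside an event of probability $O(\delta')$,

$$\tilde f(z)-f(z)=-\sqrt{t_1}\,\gamma_*(\theta)\,e_1+O(\delta').$$

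This gives the stated law.

Finally, suppose the models were $\sim_A$-equivalent. By Section 2.2, $g\circ\tilde f=g_0\circ S\circ\tilde S^{-1}\circ g_0^{-1}$ would be affine. Its displacement is bounded, because $g_0$ is Lipschitz. The displacement also tends to zero at $g_0(y,\dots,y)$ as $y\to\infty$. The map would thus be the identity. This forces $S=\tilde S$, hence $\tilde h=0$, contradicting (10). ∎

### B.2 Proof of Theorem 2

#### B.2.1 Main steps of the proof

We replace decoders by Markov kernels, for which (2) is linear. Step I finds a solution with properties (a) and (b). Steps II and III approximate any solution by one in which input and output nearly determine each other. Step IV uses Baire's theorem to obtain injective maps.

#### B.2.2 Proof

Let $w(x)\propto(1+|x|^2)^{-d}$ be a probability density, and put $\|E\|_w=\sup|E|/w$. Call a kernel $k(x|z)$ *simple* if, as $z$ varies, it takes finitely many values, each a continuous probability density between $cw$ and $Cw$ for some $c,C>0$. Call a pair of simple kernels *admissible* if (2) holds with $P_u=\int k(\cdot|z)\,\pi_u(dz)$ and $\tilde P_u=\int\tilde k(\cdot|z)\,\tilde\pi_u(dz)$.

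Distinct Gaussians are linearly independent. So there are finitely valued functions $\psi_u$ with $\int\psi_u\,d\pi_v=\mathbf 1_{u=v}$. Let $E_u$ be continuous, with zero integral and small enough $\|E_u\|_w$. Then

$$k(x|z)+\sum_u\psi_u(z)E_u(x)\tag{11}$$

is a simple kernel, and it changes each $P_u$ by exactly $E_u$. The same correction is available for $\tilde k$.

**Step I.** Approximate $f_0$ in probability, under all $\pi_u$, by a finitely valued map $f_1$. Fix a small $\eta>0$. Choose priors $\tilde\pi_u$ satisfying (V), with variances in $[1,2]$ and widely separated means. On the Voronoi cell of $\tilde\mu_u$, define

$$\tilde f_1(z)=f_1\big(\Phi_u(\tilde V_u^{-1/2}(z-\tilde\mu_u))\big).$$

Then set

$$k(\cdot|z)=\big[(1-\eta)\mathcal N(f_1(z),\eta I)+\eta w\big]*\mathcal N(0,Q_-),$$

and define $\tilde k$ in the same way from $\tilde f_1$ and $Q_+$. Both kernels are simple, since a Gaussian convolution of $w$ is comparable to $w$.

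The law of $\tilde f_1$ under $\tilde\pi_u$ lives on a fixed finite set. As the separation grows, it tends to the law of $f_1$ under $\pi_u$. Let $E_u$ be the difference of these two laws, multiplied by $1-\eta$ and convolved with $\mathcal N(0,\eta I+Q_-)$. Then $\|E_u\|_w\to0$, and correcting $k$ by (11) makes the pair admissible.

For accurate $f_1$, small $\eta$ and large separation, this pair satisfies (a) and (b) with strict inequalities. Fix these priors $\tilde\pi_u$.

**Step II.** Choose $\xi$ with $\xi^\top(\Sigma-\tilde\Sigma)\xi>0$. Let $b$ be continuous with compact support, and let $\beta$ be continuous and periodic with mean one. We claim that for every $\epsilon>0$ and all large $K$, there are Schwartz functions $W,\tilde W$ with zero integral such that

$$W*\mathcal N(0,\Sigma)=\tilde W*\mathcal N(0,\tilde\Sigma),\qquad \big\|W-b\,(\beta(K\xi\cdot x)-1)\big\|_w+\|\tilde W\|_w<\epsilon.\tag{12}$$

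Approximate $b$ in $\|\cdot\|_w$ by a Schwartz function $b'$ with compact spectrum. Approximate $\beta-1$ uniformly by a trigonometric polynomial $\beta'$ of mean zero. Put $W=b'\beta'(K\xi\cdot x)$, and let $\tilde W$ have Fourier transform $e^{-\omega^\top(\Sigma-\tilde\Sigma)\omega/2}\hat W$.

On the spectrum of $W$, the quadratic form is at least $cK^2$. So both integrals vanish, and $\tilde W\to0$ in Schwartz space. This proves the claim.

**Step III.** Represent $k$ by the joint law $\gamma=\bar\pi(dz)\,k(x|z)\,dx$, where $\bar\pi$ is the average of the $\pi_u$. Represent $\tilde k$ by $\tilde\gamma$ similarly. Define

$$\mathcal D(\gamma)=\inf_{\phi,\psi}\int\min\big(1,\,|x-\phi(z)|+|z-\psi(x)|\big)\,d\gamma.$$

The infimum is over continuous maps, so $\mathcal D$ is upper semicontinuous under weak convergence. By Lusin's theorem, Borel maps give the same value.

We show that every admissible pair has admissible approximations with arbitrarily small $\mathcal D(\gamma)$. For small $\eta$, write $k=(1-\eta)b_l+\eta w$ on the cells $Z_l$ of a finite partition, where the $b_l$ are probability densities.

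Refine this partition, and use a partition of unity to write $b_l=\sum_ip_{li}b_{li}$ as a finite mixture of continuous densities. Call $(l,i)$ *small* if $Z_l$ and $\operatorname{supp}b_{li}$ both have diameter below $\eta$. We can arrange that the small pairs have total weight $\sum\bar\pi(Z_l)p_{li}\ge1-\eta$.

The priors are nonatomic and finite in number. By Lyapunov's convexity theorem (see Dvoretzky et al., 1951), each $Z_l$ therefore has a partition into sets $Z_{li}$ with $\pi_u(Z_{li})=p_{li}\pi_u(Z_l)$ for every $u$.

For the small pairs, choose continuous periodic functions $\beta_{li}\ge0$ with mean one and disjoint supports. Apply (12) to $b_{li}$ and $\beta_{li}$, with a common $K$ and with $\epsilon<\eta/2$. For the other pairs, put $W_{li}=\tilde W_{li}=0$. Define

$$k'(\cdot|z)=(1-\eta)(b_{li}+W_{li})+\eta w\qquad(z\in Z_{li}).$$

This kernel is at least $\eta w/2$, so it is simple. Correct $\tilde k$ by (11), with $\tilde E_u=(1-\eta)\sum\pi_u(Z_{li})\tilde W_{li}$. For small $\epsilon$ the new pair is admissible, and $\tilde\gamma$ changes arbitrarily little.

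For a small pair and $z\in Z_{li}$, the kernel $k'$ puts mass at least $1-2\eta$ on

$$X_{li}=\operatorname{supp}b_{li}\cap\{x:\beta_{li}(K\xi\cdot x)>0\}.$$

These sets are disjoint and have diameter below $\eta$. Hence $\mathcal D(\gamma')=O(\eta)$. Coupling the old and new laws through the index $(l,i)$ shows that they are within $O(\eta)$ of each other.

Since $\Sigma-\tilde\Sigma$ is indefinite, the same argument applies with the two models exchanged.

**Step IV.** The weak closure of the admissible pairs is a complete metric space. Equation (2) holds throughout it, because the ratios $d\pi_u/d\bar\pi$ and their counterparts for $\tilde\pi$ are bounded and continuous.

By Step III, the sets $\{\mathcal D(\gamma)<1/j\}$ and $\{\mathcal D(\tilde\gamma)<1/j\}$ are open and dense. Baire's theorem gives a pair with $\mathcal D(\gamma)=\mathcal D(\tilde\gamma)=0$, as close as we wish to the pair from Step I. It therefore satisfies (a) and (b).

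Almost surely convergent minimizing sequences give Borel maps with $x=f(z)$ and $z=g(x)$, $\gamma$-almost surely. So $f$ is injective outside a Borel null set $N$. Choose an uncountable Borel null set $N'$ disjoint from $N$, and redefine $f$ on $N\cup N'$ as a Borel bijection onto $f(N')$. Now $f$ is injective everywhere. The same applies to $\tilde f$. ∎

### B.3 Proof of Theorem 3

By symmetry, assume $Q=\Sigma-\tilde\Sigma\succ0$. Then (2) gives $\tilde P_u=P_u*\mathcal N(0,Q)$.

**Step I.** Each $\tilde P_u$ has a positive density $G_u$ that extends to an entire function on $\mathbb C^d$, with $|G_u(x+iy)|\le Ce^{C|y|^2}$. By (3) and (V), $\tilde g$ agrees almost everywhere with a real-analytic map. By continuity, (3) holds everywhere for that map. Lemma 4 shows that it is affine on every line, hence affine.

An affine map that is injective on a set of full measure has trivial kernel. Therefore $n=d$, and $\tilde f$ is affine almost everywhere.

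**Step II.** The laws $\tilde P_u$ are now Gaussian. Dividing characteristic functions shows that the $P_u$ are Gaussian too, possibly degenerate. They are mutually absolutely continuous, so they share an affine support, on which their log-ratios are quadratic.

By (3) and (V), $g_i$ and $g_i^2$ agree almost surely with polynomials of degree at most two on this support. So $g$ is affine there. It sends $P_u$ to the nondegenerate law $\pi_u$, so the support is $\mathbb R^n$ and $f$ is affine almost everywhere. ∎

### B.4 Proof of Proposition 1

Choose positive diagonal matrices $D$ and $E$, each with distinct entries, such that every entry of $E$ exceeds every entry of $D$. Put

$$A=\sqrt{\sigma^2-\tilde\sigma^2}\,(OEO^\top-D)^{-1/2},\qquad \mu_u=(e^{u},e^{2u},\dots,e^{nu}).$$

Take $f=A$ with $\pi_u=\mathcal N(\mu_u,D+uI)$, and $\tilde f=AO$ with $\tilde\pi_u=\mathcal N(O^\top\mu_u,E+uI)$. The observed means agree. The observed covariances agree because $A(OEO^\top-D)A^\top=(\sigma^2-\tilde\sigma^2)I$.

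For the first model, (V) says that the functions $1$, $1/(D_{jj}+u)$ and $\mu_{u,j}/(D_{jj}+u)$ are linearly independent. This holds because the poles are distinct, and because $1,\mu_{u,1},\dots,\mu_{u,n}$ are independent over the rational functions. The same argument applies to $E$ and $O^\top\mu_u$. ∎

### B.5 Proof of Corollary 1

The definite case is Theorem 3. In the indefinite case, apply Theorem 2 with a continuous non-affine $f_0$. The target law in (a) is not Gaussian, and the Gaussian laws form a closed set. So $f$ is not affine once $\delta$ is small.

Otherwise, after exchanging the models and rotating the observations, $Q=\Sigma-\tilde\Sigma$ is diagonal and nonnegative, with $Q_{nn}=0$. Take

$$f(z)=\tilde f(z)=(z_1+z_n^2,z_2,\dots,z_n),\qquad \tilde\pi_u=\mathcal N(\mu_u,V_u+Q).$$

Then (2) holds, and both models satisfy (V) for almost all choices of $\mu_u$ and $V_u$. ∎

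## C REMARKS ON PREVIOUS WORK

### C.1 Previous work on noise in identifiable models

The closest work is Khemakhem et al. (2020), from which we take the model, assumption (V) and the use of (3). Xi and Bloem-Reddy (2023) developed the theory for measurable injective decoders with fixed noise.

When $n<d$ and the decoder is smooth, a scalar noise level is identified by the dimension of the support, as in Lachapelle et al. (2022). Theorem 3 also covers $n=d$, where that argument is unavailable. Hälvä et al. (2021), building on Gassiat et al. (2022), allow unknown noise by using several dependent observations with independent errors. Model (1) provides only one observation of each latent vector.

A linear Gaussian exception is familiar from errors-in-variables regression (Reiersøl, 1950), where nonlinearity largely restores identification (Schennach and Hu, 2013). Theorem 3 shows the same effect for a single noise level. Theorem 1 shows that in nonlinear ICA it stops there.

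### C.2 Previous work behind the proofs

Cramér (1936) used Hadamard's theorem to study Gaussian factors of a distribution, and Lemma 4 follows that idea. Correcting errors by ever faster oscillations is due to Nash (1954), and loops with prescribed averages are a basic tool of Gromov (1986). The Baire category form of this method appears in Dacorogna and Marcellini (1997) and De Lellis and Székelyhidi (2009). Removing randomization under finitely many measures goes back to Dvoretzky et al. (1951).

What we add is the observation that an indefinite difference of covariances gives each decoder a cone of nearly invisible frequencies, together with the alternating constructions that turn this into exact equality of the data distributions.
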